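\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\mf}{\mathbf}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\WD}{\mathbb{W}_D}
\newcommand{\bet}{\boldsymbol{\beta}}
\newcommand{\zet}{\boldsymbol{\zeta}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ome}{\boldsymbol{\Omega}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
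\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{\bf A Short Proof of the Large Sample Properties of the M-Estimator in Matrix Exponential Spatial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Do\u{g}an, Ta\c{s}p\i nar and Jin introduced an M-estimator for the matrix exponential spatial model with unknown heteroskedasticity and established its consistency and asymptotic normality. We give a short, self-contained proof of this result. Because the adjusted scores are entire functions of the parameters, Cauchy's formula turns one elementary variance bound into every uniform approximation that is needed. Because their quadratic parts have zero diagonals at the true parameter, the same bound also gives their normal limit. The proof computes no derivative of the scores and quotes no central limit theorem. It needs only fourth moments, and it also yields the consistency of the plug-in estimator of the score variance.
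\end{abstract}

\section{Introduction and motivation}

The matrix exponential spatial specification (MESS) of \citet{LP2007} describes dependence among spatial units through exponentials of weights matrices. \citet{DJL2015} show that its quasi maximum likelihood estimator can withstand unknown heteroskedasticity if the weights matrices for the outcome and for the disturbances commute. To remove that restriction, \citet{YDTJ2023}, hereafter YDTJ, delete the diagonal of a matrix in one of the quasi scores. Related adjustments for spatial autoregressions appear in \citet{KP2010}, \citet{LL2010} and \citet{LY2015}. The main result of YDTJ, their Theorems 4.1 and 4.2, is that the root of the adjusted scores is consistent and asymptotically normal.\footnote{All numbering and comparisons refer to the arXiv version of November 2023.}

Their proof, the only one we know of, rests on five lemmas quoted from the literature. For consistency, it expands the concentrated scores in projection matrices, introduces five auxiliary matrix functions, and differentiates two of them to verify stochastic equicontinuity. For normality, it makes two further approximations to the nine blocks of the Jacobian. It then invokes the central limit theorem (CLT) for linear-quadratic forms of \citet{KP2001,KP2010}, which itself depends on a martingale CLT.

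The purpose of this paper is to obtain the result from a single bound: an inner product of two bounded affine functions of the disturbances has mean $O(n)$ and variance $O(n)$. We first use this bound at \emph{complex} values of the parameters, which costs nothing because a matrix exponential has no singularities. Cauchy's formula then controls the scores and their derivatives uniformly. Passing from pointwise moments to local suprema in this way is a familiar device for random analytic functions; see, e.g., \citet{Shirai2012}. Here it replaces the projection algebra, the equicontinuity argument and both Jacobian approximations.

We then use the same bound to derive an approximate differential equation for the characteristic function of the scores. This method is due to \citet{Stein1972} and \citet{Tikh1980}. Normal limits for quadratic and linear-quadratic forms are well known \citep{deJong1987,GT1999,KSS2020}. The argument closest to ours is that of \citet[Section 3.1]{Chat2008}, who reduces normal approximation of a Rademacher quadratic form to the variance of a second quadratic form. Thus neither device is new. Our contribution is to combine them into a complete proof for the M-estimator that takes only textbook facts as given.

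Section~\ref{sec:model} sets out the model, Section~\ref{sec:m} states the assumptions and theorems, and Section~\ref{sec:con} concludes. Appendices~\ref{appA} and \ref{appB} contain the whole proof. Appendix~\ref{appC}, which the proof does not use, shows why three conditions of YDTJ must be understood uniformly in the sample size.

\section{Model specification}\label{sec:model}

The MESS$(1,1)$ model for an $n\times1$ outcome vector $\Y$ is
\begin{equation}\label{model}
e^{\lambda_0\W}\Y=\X\bet_0+\mf U,\qquad e^{\rho_0\M}\mf U=\V .
\end{equation}
Here $\X$ is a non-random $n\times k$ matrix, $\W$ and $\M$ are non-random $n\times n$ weights matrices with zero diagonals, and $\V=(v_1,\dots,v_n)'$. All of these may change with $n$. Solving for the outcome gives
\begin{equation}\label{reduced}
\Y=e^{-\lambda_0\W}\X\bet_0+e^{-\lambda_0\W}e^{-\rho_0\M}\V .
\end{equation}
We collect the parameters in $\zet=(\lambda,\rho)'$ and $\gam=(\bet',\zet')'$, and mark true values by the subscript $0$.

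\begin{assumption}\label{a1}
The $v_j$ are independent with mean zero and variances $\sigma_j^2$, and $\sup_{n,j}\E v_j^4<\infty$.
\end{assumption}

Put $\Sig=\Diag(\sigma_1^2,\dots,\sigma_n^2)$. We write $|\cdot|$ for the Euclidean norm and $\|\A\|$ for the largest absolute row or column sum of $\A$. This norm is submultiplicative and dominates the spectral norm. The letter $C$ denotes constants that do not depend on $n$ or on the unit $j$. A non-random matrix is \emph{bounded} if $\|\A\|\le C$, and a non-random vector is \emph{bounded} if its entries have modulus at most $C$. Complex entries are allowed, and a prime denotes transposition without conjugation. Sums, products, transposes and exponentials of bounded matrices are bounded, the last because $\|e^{\A}\|\le e^{\|\A\|}$. Deleting the diagonal also preserves boundedness.

\section{M-estimation approach}\label{sec:m}

Let $\V(\gam)=e^{\rho\M}(e^{\lambda\W}\Y-\X\bet)$, with entries $v_j(\gam)$. Let $\WD(\rho)$ be the matrix $e^{\rho\M}\W e^{-\rho\M}$ with its diagonal set to zero. The adjusted scores of YDTJ are
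\begin{equation}\label{score}
S(\gam)=\left\{\begin{array}{rl}
\bet:&(e^{\rho\M}\X)'\,\V(\gam),\\
\lambda:&-(e^{\rho\M}e^{\lambda\W}\Y)'\,\WD(\rho)\V(\gam),\\
\rho:&-\V(\gam)'\,\M\V(\gam).
\end{array}\right.
\end{equation}
Write $\bar S(\gam)=\E S(\gam)$ and $\mf H(\rho)=(e^{\rho\M}\X)'e^{\rho\M}\X$. The first block of \eqref{score} is $S_{\bet}(\bet,\zet)=S_{\bet}(\mf0,\zet)-\mf H(\rho)\bet$. This block and its mean therefore vanish, respectively, at
\begin{equation}\label{beta}
\hat\bet(\zet)=\mf H(\rho)^{-1}S_{\bet}(\mf0,\zet)
\quad\text{and}\quad
\bar\bet(\zet)=\mf H(\rho)^{-1}\bar S_{\bet}(\mf0,\zet).
\end{equation}
Denote by $S^c(\zet)$ and $\bar S^c(\zet)$ the last two components of $S(\hat\bet(\zet),\zet)$ and $\bar S(\bar\bet(\zet),\zet)$. Let $\hat\zet$ be any random point of the parameter space $\Del$ that solves $S^c(\zet)=\mf0$ with probability approaching one (w.p.a.1). The M-estimator is $\hat\gam=(\hat\bet',\hat\zet')'$, where $\hat\bet=\hat\bet(\hat\zet)$, so that $S(\hat\gam)=\mf0$ w.p.a.1. We study it under the following conditions.

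\begin{assumption}\label{a2}
The matrices $\W$ and $\M$ are bounded.
\end{assumption}
\begin{assumption}\label{a3}
$\Del=[-c,c]^2$ for some $c>0$, and $\zet_0$ is an interior point of $\Del$.
\end{assumption}
\begin{assumption}\label{a4}
The columns of $\X$ are bounded, and the smallest eigenvalue of $\X'\X/n$ is bounded away from zero for large $n$.
\end{assumption}
\begin{assumption}\label{a5}
For each $\vartheta>0$, $\;n^{-1/2}\inf\{|\bar S^c(\zet)|:\zet\in\Del,\ |\zet-\zet_0|\ge\vartheta\}\to\infty$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a5} are implied by Assumptions 2--6 of YDTJ, in the form in which their proof uses them. They require moments of order $4+\varrho$, with the uniform bound stated in their Lemma 4. Assumptions~\ref{a2} and \ref{a3} are unchanged, and Assumption~\ref{a4} follows from their Assumption 5 at $\rho=0$. Their identification condition is printed without a normalization, and some normalization is necessary (Appendix~\ref{appC}). Their proof and their sufficient conditions both divide the scores by $n$, so they need the infimum in Assumption~\ref{a5} to be of order $n$. We only need it to grow faster than $\sqrt n$.

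\begin{thm}\label{thm1}
If Assumptions~\ref{a1}--\ref{a5} hold, then $\hat\gam\xrightarrow{p}\gam_0$.
\end{thm}
\begin{proof}
The argument is given in Appendix~\ref{appB1}.
\end{proof}

Turning to the limiting distribution, we substitute $e^{\rho_0\M}e^{\lambda_0\W}\Y=e^{\rho_0\M}\X\bet_0+\V$ into \eqref{score}. The components of the score become
\begin{equation}\label{lq}
S_p(\gam_0)=\mf b_p'\V+\V'\A_p\V,\qquad p=1,\dots,k+2,
\end{equation}
where $(\mf b_1,\dots,\mf b_k)=e^{\rho_0\M}\X$, $\A_1=\dots=\A_k=\mf0$, and
\[
\mf b_{k+1}=-\WD(\rho_0)'e^{\rho_0\M}\X\bet_0,\quad \A_{k+1}=-\WD(\rho_0),\quad \mf b_{k+2}=\mf0,\quad \A_{k+2}=-\M .
\]
These coefficients are bounded, and every $\A_p$ has a zero diagonal. Define $\bPsi=-\frac1n\E\bigl(\partial S(\gam_0)/\partial\gam'\bigr)$ and $\Ome=\frac1n\var S(\gam_0)$.

\begin{thm}\label{thm2}
Let Assumptions~\ref{a1}--\ref{a5} hold. Suppose that $\bPsi$ is nonsingular for large $n$ with $\bPsi^{-1}=O(1)$, and that $\bXi=\lim_{n\to\infty}\bPsi^{-1}\Ome(\bPsi^{-1})'$ exists. Then
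\[
\sqrt n(\hat\gam-\gam_0)\xrightarrow{d}N(\mf0,\bXi).
\]
\end{thm}
\begin{proof}
The argument is given in Appendix~\ref{appB2}.
\end{proof}

YDTJ assume that $\bPsi$ is positive definite for large $n$. This too must be understood uniformly in $n$ (Appendix~\ref{appC}), and it then implies $\bPsi^{-1}=O(1)$. The same bound follows from the existence of $\bXi$ whenever the eigenvalues of $\Ome$ stay away from zero, as the CLT in their Lemma 4 requires. Theorem~\ref{thm2} therefore contains their Theorem 4.2, and it also allows a singular $\bXi$. YDTJ take the existence of a root for granted. Under the hypotheses of Theorem~\ref{thm2}, it follows from our proof.

For inference, \eqref{lq} gives $n\Ome_{pq}=\mf b_p'\Sig\mf b_q+\tr\bigl(\Sig\A_p\Sig(\A_q+\A_q')\bigr)$. Define $\hat\Ome(\gam)$ by the same formula, with $\gam$ in place of $\gam_0$ and $v_j(\gam)^2$ in place of $\sigma_j^2$. The next statement is Theorem 4.3 of YDTJ, for which they refer to an argument in \citet{DJL2015}. Our lemmas prove it directly.

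\begin{thm}\label{thm3}
If Assumptions~\ref{a1}--\ref{a5} hold, then $\hat\Ome(\hat\gam)-\Ome\xrightarrow{p}\mf0$.
\end{thm}
\begin{proof}
The argument is given in Appendix~\ref{appB3}.
\end{proof}

\section{Conclusion and outlook}\label{sec:con}

The large sample theory of the M-estimator follows from one variance bound and two features of the adjusted scores:
\begin{itemize}
\item They are entire in the parameters, so pointwise bounds become uniform and extend to derivatives.
\item At the true parameter they are affine in each single disturbance, so the normal limit can be obtained by integrating out one disturbance at a time.
\end{itemize}
Since no derivative has to be written down, the method may also be useful for higher order MESS models, where exponentials of sums of non-commuting matrices are awkward to differentiate.

\appendix
\section*{Appendix}

\section{Useful lemmas}\label{appA}

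This appendix proves the variance bound and develops the two ways in which we use it. Assumption~\ref{a1} is in force. We call a random $n$-vector \emph{affine} if it equals $\mf b+\A\V$ with $\mf b$ and $\A$ bounded. Multiplication by a bounded matrix preserves this property.

\begin{lemma}\label{l1}
If $\mf G=(g_j)$ and $\mf D=(d_j)$ are affine, then
\[
\E|g_j|^4\le C,\qquad |\E\mf G'\mf D|\le Cn,\qquad \E|\mf G'\mf D-\E\mf G'\mf D|^2\le Cn .
\]
\end{lemma}
\begin{proof}
The first bound follows from Minkowski's inequality. Multiplying out, $\mf G'\mf D=a+\mf b'\V+\V'\A\V$ with $|a|\le Cn$ and with $\mf b$ and $\A$ bounded. Its mean is $a+\sum_ja_{jj}\sigma_j^2=O(n)$, and its deviation from the mean is
\begin{equation}\label{three}
\sum_jb_jv_j+\sum_{j<l}(a_{jl}+a_{lj})v_jv_l+\sum_ja_{jj}(v_j^2-\sigma_j^2).
\end{equation}
Within each sum, the random variables are centered and uncorrelated, with bounded variances. The squared moduli of the coefficients add up to $O(n)$, since $\sum_{j,l}|a_{jl}|^2\le n\|\A\|^2$.
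\end{proof}

For a function $f$ of $\gam$, let $[f]_r$ be the largest modulus attained on the cube $[-r,r]^{k+2}$ by $f$ or by any of its first and second partial derivatives. For vectors and matrices, take the maximum over the entries.

\begin{lemma}\label{l2}
Let $f(\gam)$ be a polynomial in $\V$ whose coefficients are entire functions of $\gam\in\mathbb C^{k+2}$. For $r>0$, let $\mathbb T=\{\mf z\in\mathbb C^{k+2}:|z_1|=\dots=|z_{k+2}|=2r\}$. Then, with $C$ depending only on $r$ and $k$,
\[
\E\,[f]_r\le C\sup_{\mf z\in\mathbb T}\E|f(\mf z)| .
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the uniform probability measure on $\mathbb T$. For $\gam$ in the cube, Cauchy's formula in each variable gives
\[
f(\gam)=\int_{\mathbb T}f(\mf z)\prod_{p=1}^{k+2}\frac{z_p}{z_p-\gamma_p}\,d\mu(\mf z).
\]
As $|z_p-\gamma_p|\ge r$, the product and its first two derivatives in $\gam$ are bounded. Hence $[f]_r\le C\int_{\mathbb T}|f|\,d\mu$, and we take expectations.
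\end{proof}

\begin{lemma}\label{l3}
Let $Z=(\mf b'\V+\V'\A\V)/\sqrt n$, where $\mf b$ and $\A$ are real and bounded and $\A$ has a zero diagonal. With $s^2=\var Z$, we have $|\E e^{iZ}-e^{-s^2/2}|\le C/\sqrt n$.
\end{lemma}
\begin{proof}
Replacing $\A$ by $(\A+\A')/2$, we may take $\A$ symmetric. Put $\mf G=\mf b+\A\V$, $\mf D=\mf b+2\A\V$ and $T=\mf G'\Sig\mf D/n$. Then
\[
Z=\frac1{\sqrt n}\sum_jv_jg_j,\qquad
\E T=\frac1n\Bigl(\mf b'\Sig\mf b+2\sum_{j,l}a_{jl}^2\sigma_j^2\sigma_l^2\Bigr)=s^2,
\]
and $\E|T-s^2|\le C/\sqrt n$ by Lemma~\ref{l1}. For real $x$, Taylor's theorem gives
\begin{equation}\label{one}
\bigl|\E\bigl((v_j-ix\sigma_j^2)e^{ixv_j}\bigr)\bigr|
=\bigl|\E\bigl(v_j(e^{ixv_j}-1-ixv_j)\bigr)-ix\sigma_j^2\E(e^{ixv_j}-1)\bigr|\le Cx^2 .
\end{equation}
Because $a_{jj}=0$, none of $g_j$, $d_j$ and $Z-v_jd_j/\sqrt n$ involves $v_j$. For $0\le t\le1$, condition on the other disturbances and apply \eqref{one} with $x=td_j/\sqrt n$:
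\[
\Bigl|\E\Bigl(g_j\bigl(v_j-it\sigma_j^2d_j/\sqrt n\bigr)e^{itZ}\Bigr)\Bigr|\le\frac Cn\E\bigl(|g_j|d_j^2\bigr)\le\frac Cn .
\]
The last step uses H\"older's inequality and Lemma~\ref{l1}. Summing over $j$ and dividing by $\sqrt n$ yields $|\E((Z-itT)e^{itZ})|\le C/\sqrt n$. Replacing $T$ by $s^2$ costs another $C/\sqrt n$. Thus $\varphi(t)=\E e^{itZ}$ and its derivative $\dot\varphi$ satisfy $|\dot\varphi(t)+ts^2\varphi(t)|\le C/\sqrt n$ on $[0,1]$. The claim now follows from
\[
\varphi(1)-e^{-s^2/2}=\int_0^1e^{-s^2(1-t^2)/2}\bigl(\dot\varphi(t)+ts^2\varphi(t)\bigr)\,dt .\qedhere
\]
\end{proof}

\section{Proofs of main results}\label{appB}

We begin with the estimate behind Theorems~\ref{thm1} and \ref{thm2}. By \eqref{reduced}, each component of \eqref{score} is an inner product of two affine vectors. Their coefficients are entire in $\gam$, and they are bounded uniformly over any bounded set of $\gam\in\mathbb C^{k+2}$. On such a set, Lemma~\ref{l1} gives $|\bar S(\gam)|\le Cn$ and $\E|S(\gam)-\bar S(\gam)|\le C\sqrt n$. Applying Lemma~\ref{l2} to the components of $\bar S$ and $S-\bar S$, we obtain, for every fixed $r$,
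\begin{equation}\label{key}
[\bar S]_r=O(n),\qquad [S-\bar S]_r=O_p(\sqrt n).
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}\label{appB1}

For $|\rho|\le c$ and $\mf a\in\mathbb R^k$, we have $|\X\mf a|\le e^{c\|\M\|}|e^{\rho\M}\X\mf a|$. By Assumption~\ref{a4}, $\mf H(\rho)^{-1}=O(1/n)$ uniformly in such $\rho$. Hence \eqref{beta} and \eqref{key} show that, uniformly on $\Del$,
\[
\bar\bet(\zet)=O(1),\qquad \hat\bet(\zet)-\bar\bet(\zet)=O_p(n^{-1/2}).
\]
We can therefore fix $r$ so that the interior of the cube $[-r,r]^{k+2}$ contains $\gam_0$, $(\bar\bet(\hat\zet),\hat\zet)$ and $\hat\gam$ w.p.a.1. Since $S(\hat\gam)=\mf0$ w.p.a.1, the second part of \eqref{key} gives $\bar S(\hat\gam)=O_p(\sqrt n)$. By the first part, $\bar S$ is Lipschitz on the cube with constant $Cn$. Thus
\[
|\bar S^c(\hat\zet)|\le|\bar S(\hat\gam)|+Cn|\hat\bet-\bar\bet(\hat\zet)|=O_p(\sqrt n),
\]
and Assumption~\ref{a5} forces $\hat\zet\xrightarrow{p}\zet_0$. In the same way,
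\[
|\mf H(\rho_0)(\bet_0-\hat\bet)|=|\bar S_{\bet}(\hat\bet,\zet_0)|\le|\bar S(\hat\gam)|+Cn|\hat\zet-\zet_0|=o_p(n),
\]
so $\hat\bet\xrightarrow{p}\bet_0$.\qed

\subsection{Proof of Theorem~\ref{thm2}}\label{appB2}

Put $\bxi=\bPsi^{-1}S(\gam_0)/\sqrt n$ and fix $\mf a\in\mathbb R^{k+2}$. By \eqref{lq} and $\bPsi^{-1}=O(1)$, Lemma~\ref{l3} applies to $Z=\mf a'\bxi$, whose variance tends to $\mf a'\bXi\mf a$. Hence $\E e^{i\mf a'\bxi}\to e^{-\mf a'\bXi\mf a/2}$, and $\bxi\xrightarrow{d}N(\mf0,\bXi)$ by L\'evy's continuity theorem.

As $S$ is a polynomial in $\V$, differentiation in $\gam$ commutes with expectation, so the Jacobian of $\bar S$ at $\gam_0$ is $-n\bPsi$. Apply Taylor's theorem to $\bar S$ and the mean value inequality to $S-\bar S$. By \eqref{key}, uniformly over $\gam_0+\h$ in any fixed cube containing $\gam_0$,
\begin{equation}\label{taylor}
\tfrac1n\bPsi^{-1}S(\gam_0+\h)=n^{-1/2}\bxi-\h+O(|\h|^2)+O_p(n^{-1/2})|\h| .
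\end{equation}
Take $\h=\hat\gam-\gam_0$, which is $o_p(1)$ by Theorem~\ref{thm1}. The left side vanishes w.p.a.1, so $\sqrt n\,\h=\bxi+o_p(1)\sqrt n\,|\h|$. It follows first that $\sqrt n\,\h=O_p(1)$, and then that $\sqrt n\,\h=\bxi+o_p(1)$.\qed

\medskip\noindent
\textbf{Remark.} Expansion \eqref{taylor} does not presuppose a root, and it supplies one by a fixed point argument in the manner of \citet{AS1958}. The continuous map $\h\mapsto\h+\frac1n\bPsi^{-1}S(\gam_0+\h)$ is $O_p(n^{-1/2})$ uniformly on the ball $|\h|\le n^{-1/3}$, so it sends this ball into itself w.p.a.1. Brouwer's theorem then gives a zero of $S$, whose $\zet$-part lies in $\Del$ for large $n$.

\subsection{Proof of Theorem~\ref{thm3}}\label{appB3}

Each entry of $n\hat\Ome(\gam)$ has the form
\[
f(\gam)=\sum_jc_j(\gam)v_j(\gam)^2+\sum_{j\ne l}c_{jl}(\gam)v_j(\gam)^2v_l(\gam)^2 .
\]
The vector $(c_j)$ and the matrix $(c_{jl})$ are entire in $\gam$, and bounded uniformly over bounded subsets of $\mathbb C^{k+2}$. On such subsets $\E|v_j(\gam)|^4\le C$ by Lemma~\ref{l1}, so $\E|f(\gam)|\le Cn$. Lemma~\ref{l2} gives $[f]_r=O_p(n)$, and therefore $f(\hat\gam)-f(\gam_0)=o_p(n)$ by Theorem~\ref{thm1}.

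Now write $v_j^2=\sigma_j^2+\eta_j$, where the $\eta_j$ are independent and centered with bounded variances. Then $f(\gam_0)$ differs from the corresponding entry of $n\Ome$ by $\sum_j\tilde c_j\eta_j+\sum_{j<l}(c_{jl}+c_{lj})\eta_j\eta_l$, for a bounded vector $(\tilde c_j)$. Like the first two sums in \eqref{three}, this has second moment $O(n)$, so it is $o_p(n)$.\qed

\section{Details of the regularity conditions}\label{appC}

We show by example that the theorems fail if the moment, identification and nonsingularity conditions of YDTJ are imposed only for each $n$ separately.

Take $\gam_0=\mf0$, $c=1$ and $n=6N$, and divide the units into $N$ unconnected blocks of six. Within a block, the nonzero weights are $w_{21}=w_{32}=1$, $w_{12}=-1$ and $m_{54}=1$. The only regressor is the indicator of the sixth unit. The disturbances are normal, with variance $\varepsilon^2$ for units 2 and 3 and variance one otherwise. Since $\W\M=\M\W=\mf0$, we have $\WD(\rho)=\W$. With sums running over blocks,
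\begin{gather*}
S_{\beta}=\sum(v_6-\beta),\qquad S_\rho=-\sum v_4(v_5+\rho v_4),\\
S_\lambda=-\sum(v_1\sin\lambda+v_2\cos\lambda)\bigl(v_3+v_1(1-\cos\lambda)+v_2\sin\lambda\bigr).
\end{gather*}
Thus $\bar S^c(\zet)=-N\bigl((1-\cos\lambda+\varepsilon^2\cos\lambda)\sin\lambda,\ \rho\bigr)'$. For any sequence $\varepsilon\in(0,1]$, Assumptions 2--6 of YDTJ hold in their uniform form, with identification of order $n$.

\begin{enumerate}
\item[(i)] \emph{Moments.} Take $\varepsilon=1$ and give the sixth unit of block $j$ variance $j$. All moments are finite, but $\hat\beta\sim N(0,(N+1)/(2N))$ is inconsistent.

\item[(ii)] \emph{Identification.} Take $\varepsilon=1$ and keep the weight $m_{54}$ in the first block only. Then $\bar S^c(\zet)=-(N\sin\lambda,\rho)'$, so the unnormalized infimum is positive, even uniformly in $n$. Yet the only solution of $S_\rho=0$ is $-v_5/v_4$, whatever $n$ is. No sequence of roots is consistent.

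\item[(iii)] \emph{Nonsingularity.} Take $\varepsilon=n^{-2}$. Then $\bPsi=\frac16\Diag(1,\varepsilon^2,1)$ is positive definite for every $n$, $\Ome=\frac16\Diag(1,\varepsilon^4,1)$, and $\bXi=6\mf I_3$. Uniformly in $|\lambda|\le1$,
\[
-S_\lambda/N=\Bigl(\frac1N\sum v_1^2\Bigr)(1-\cos\lambda)\sin\lambda+O_p(\varepsilon).
\]
By the intermediate value theorem a root exists w.p.a.1, and every root satisfies $|\hat\lambda|^3=O_p(n^{-2})$. Hence $\sqrt n\,\hat\lambda$ tends to zero in probability, and not to $N(0,6)$.
\end{enumerate}

\end{document}
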